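\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ba}{\overline{a}}
\newcommand{\bx}{\overline{x}}
\newcommand{\Ball}{\overline{B}_\epsilon(0)}
\title{A short convergence proof for asynchronous stochastic approximations
with asymptotically biased errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous stochastic approximations model learning by agents that keep separate
clocks and exchange delayed information. Ramaswamy, Bhatnagar and Quevedo related
their long-term behavior, under biased errors of size $\epsilon$, to the inclusion
$\dot x\in\Lambda(t)f(x)+\Ball$. We give a short proof of their theorem. After
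adding the tail of the noise series to the iterates and adjusting the clock, the
polygon through the resulting points is an exact solution of the inclusion, with an
explicit $\Lambda$. The same polygon yields the description of limits of shifted
trajectories, and their theorem on stability and convergence to an internally chain
transitive set. No result from the theory of stochastic approximation is invoked.
An example shows that, with unbounded delays, the statement on shifted trajectories
needs a condition on update frequencies.
\end{abstract}

\section{Introduction}\label{sec_intro}

Reinforcement learning in a network of agents is seldom synchronous. Each agent
counts its own updates and hears from the others late. It may also evaluate the
objective function through an approximator, such as a neural network, whose error
neither vanishes nor averages out. Ramaswamy, Bhatnagar and Quevedo \cite{RBQ}
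studied a stochastic approximation (SA) with all of these features. Their main
technical result, \cite[Theorem 1]{RBQ}, states that bounded iterates share their
limiting set with the differential inclusion (DI)
\begin{equation}\label{DI}
 \dot x(t)\in\Lambda(t)f(x(t))+\Ball ,
\end{equation}
for some measurable diagonal $\Lambda(\cdot)$ with entries in $[0,1]$. Under further
assumptions, \cite[Theorems 2 and 3]{RBQ} state that the iterates are bounded and
converge to an internally chain transitive set of
\begin{equation}\label{ADI}
 \dot x(t)\in\mu^*f(x(t))+\Ball,\qquad \mu^*:=\mathrm{diag}(1/d,\ldots,1/d).
\end{equation}
{\bf We derive all three theorems from one identity for a noise-free version of the
iterates.}

\subsection{Relevant literature and our contributions}

The standard analysis of asynchronous SAs is due to Borkar \cite{Borkar98},
\cite[Chapter 7]{BorkarBook}. It compares the iterates with solutions of an o.d.e.\
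through Gronwall's inequality, and extracts $\Lambda$ as a limit in a weak $L^2$
topology. The proof in \cite{RBQ} takes a second weak limit for the errors and uses
compactness in the Skorohod space. It quotes \cite[Theorem 3.2]{Borkar98} to obtain
$\mu^*$, and it analyzes a projected recursion with the help of lemmas from
\cite{ABB} and \cite{RB}.

Perkins and Leslie \cite{PL} combine the weak topology with the theory of
Bena\"{i}m, Hofbauer and Sorin \cite{BHS}. The recent treatment by Yu, Wan and Sutton
\cite{YWS1,YWS2} also rests on this topology. These works do not allow delays.
Redder, Ramaswamy and Karl \cite{RRK} allow large delays, with a common clock and no
persistent bias. The stability theorems of \cite{RRK,YWS1,YWS2} use the Borkar--Meyn
criterion, and we do not reprove them.

Our contributions are the following.
\begin{enumerate}
\item We prove \cite[Theorem 1]{RBQ}, under a subset of its hypotheses, by writing
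down $\Lambda$ and a solution of \eqref{DI}. This needs neither compactness nor
Gronwall's inequality.
\item We show that limits of shifted trajectories solve \eqref{DI} by differentiating
one inequality, with no weak limits. For unbounded delays this uses the
update-frequency condition $(S2)(i)$, which is announced in
\cite[Section 1.3]{RBQ} but is not listed in Theorem 1 there. We show that it cannot
be dropped.
\item We prove \cite[Theorems 2 and 3]{RBQ} without analyzing the projected recursion.
The two facts usually quoted from \cite{Borkar98} and \cite{BHS} are proved in full.
\end{enumerate}

\subsection{Tool set}

We use the Borel--Cantelli lemma, the Arzel\`a--Ascoli theorem, and the almost
everywhere differentiability of Lipschitz functions of one variable. We also use
the martingale convergence theorem in the following form
\cite[Section 12.13]{Williams}: a square integrable martingale converges almost surely
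on the event that the conditional variances of its increments have a finite sum.

Several ideas below are borrowed. Absorbing the tail of the noise into the state is a
classical device; see, e.g., \cite{DLM,KY}. Applying Arzel\`a--Ascoli to shifted
trajectories is the method of Kushner and Clark \cite{KC}, and Kushner and Yin
\cite{KY} take limits of clocks along with iterates. The delay estimate follows
Borkar; its key quantity \eqref{lag} is isolated, for a common clock, in \cite{RRK}.
Lemma~\ref{lem_balance} is a discrete form of Borkar's argument by l'H\^opital's rule
\cite{Borkar98}. Chains are built as in \cite{Benaim,BHS}. We have not seen elsewhere
the change of clock in Theorem~\ref{thm_main}(i) or the example of
Proposition~\ref{prop_example}.

\subsection{Organization}
\begin{itemize}
\item Sections~\ref{sec_def} and \ref{sec_asmp} fix the terminology and the assumptions.
\item Section~\ref{sec_conv} proves the main result, Theorem~\ref{thm_main}.
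\item Section~\ref{sec_stab} proves stability and convergence for \eqref{ADI}.
\item Section~\ref{sec_disc} examines two of the assumptions, and
Section~\ref{sec_end} concludes.
\end{itemize}

\section{Definitions and Notations}\label{sec_def}
\begin{itemize}
\item[] {\bf [Norm and ball]} $\norm{\cdot}$ is the Euclidean norm, and
$\Ball=\{x:\norm{x}\le\epsilon\}$.
\item[] {\bf [Solution]} A solution of a DI is a locally absolutely continuous path on
$[0,\infty)$ that satisfies it at almost every time.
\item[] {\bf [Limiting set]} The limiting set of a sequence or a path consists of its
subsequential limits as time tends to infinity. A bounded sequence converges to its
limiting set, in the sense that its distance from that set tends to zero.
\item[] {\bf [Invariant set]} A set is invariant for a DI if from each of its points
there starts a solution that stays in the set.
\item[] {\bf [Internally chain transitive set]} A compact invariant set $\mathcal L$
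is internally chain transitive if the following holds for all $p,q\in\mathcal L$ and
$\delta,T>0$. There are $l\ge1$, points $p_0=p,p_1,\ldots,p_l=q$ of $\mathcal L$, times
$T_m>T$ and solutions $w_m$, $0\le m<l$, with $w_m(0)=p_m$,
$w_m([0,T_m])\subset\mathcal L$ and $\norm{w_m(T_m)-p_{m+1}}<\delta$.
\end{itemize}

\section{Assumptions for convergence analysis}\label{sec_asmp}

At step $n$, a nonempty random set $Y_n\subset\{1,\ldots,d\}$ of agents is active.
Agent $i$ has by then been active $\nu(n,i):=\sum_{m=0}^nI(i\in Y_m)$ times. With
delays $0\le\tau_{ji}(n)\le n$, it sees the vector
\[
 x_n^{(i)}:=\big(x_{n-\tau_{1i}(n)}(1),\ldots,x_{n-\tau_{di}(n)}(d)\big).
\]
Given step-sizes $a(k)>0$ and an approximation $\mathcal Af$ of
$f:\mathbb R^d\to\mathbb R^d$, the recursion of \cite{RBQ} is
\begin{equation}\label{SA}
 x_{n+1}=x_n+D_n\,[\,v_n+M_{n+1}\,],\qquad v_n(i):=(\mathcal Af)_i(x_n^{(i)}),
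\end{equation}
where $D_n$ is diagonal with entries $a(\nu(n,i))I(i\in Y_n)$. The approximation error
is the vector with coordinates $\epsilon_n(i):=v_n(i)-f_i(x_n^{(i)})$. We keep the labels
of \cite{RBQ} and list only what we use.
\begin{itemize}
\item[{\bf (A1)}] {\it $f$ is Lipschitz with constant $L$, and
$\limsup_n\norm{\epsilon_n}\le\epsilon$ a.s.\ for a fixed $\epsilon>0$.}
\item[{\bf (A2)}] (i) {\it $\sum_na(n)=\infty$ and $\sum_na(n)^2<\infty$.}\\
(v) {\it For some $\eta>0$, $a(n)=o(n^{-\eta})$, and all $\tau_{ji}(n)$ are
stochastically dominated by a random variable $\overline\tau$ with
$E[\overline\tau^{1/\eta}]<\infty$.}
\item[{\bf (A4)}] {\it $\sup_n\norm{x_n}<\infty$ a.s.}
\item[{\bf (A5)}] {\it The $M_{n+1}$ are square integrable and, for a constant $K$ and
all $i,n$,
\[
 E[M_{n+1}\mid\mathcal F_n]=0,\qquad
 E[M_{n+1}(i)^2\mid\mathcal F_n]\le K\big(1+\max_{m\le n}\norm{x_m}^2\big).
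\]
Here $\mathcal F_n$ is generated by all $x_m,M_m,Y_m,\tau_{ji}(m)$ with $m\le n$.}
\end{itemize}
The finer conclusions of Theorem~\ref{thm_main} use one more condition. Its second
alternative is $(S2)(i)$ of \cite{RBQ}.
\begin{itemize}
\item[{\bf (D)}] {\it Either the delays are bounded, or
$\liminf_n\nu(n,i)/(n+1)>0$ a.s.\ for every $i$.}
\end{itemize}

\begin{remark}
In \cite{RBQ}, the bound in $(A1)$ is written at the undelayed point $x_n$, and
Section 4.2 there applies it to the error in the delayed recursion. We have stated it
directly for that error. Without delays the two errors coincide.
\end{remark}

\subsection*{Overview of the steps}
\begin{itemize}
\item Lemma~\ref{lem_path} replaces the iterates by a polygon $y$ with
$\dot y=\lambda[f(y)+e]$.
\item Lemma~\ref{lem_delay} shows that $\limsup_t\norm{e(t)}\le\epsilon$.
\item Slowing $y$ down where $\norm{e}$ exceeds $\epsilon$ gives a solution of
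\eqref{DI}. Shifting $y$ and passing to a limit also gives one.
\end{itemize}

\section{Convergence analysis}\label{sec_conv}

We use the time axis of \cite{RBQ}. Put
\[
 \ba(n):=\max_{i\in Y_n}a(\nu(n,i)),\qquad \lambda_n:=D_n/\ba(n),\qquad
 t(n):=\sum_{m<n}\ba(m).
\]
The matrix $\lambda_n$ is diagonal, with entries in $[0,1]$ and largest entry $1$. On
$I_n:=[t(n),t(n+1))$ let $\bx(t):=x_n$ and $\lambda(t):=\lambda_n$. Let
$S(t):=\int_0^t\lambda(r)\,dr$. Its $i$-th diagonal entry $S_i(t)$ is the total
step-size spent by agent $i$ up to time $t$.

\subsection{A noise-free trajectory}

\begin{lemma}\label{lem_path}
Assume $(A1)$, $(A2)(i)$, $(A4)$ and $(A5)$. Then $\ba(n)\to0$ and $t(n)\to\infty$.
Almost surely, there are a bounded Lipschitz path $y$ and a bounded function $e$ such
that $\norm{y(t)-\bx(t)}\to0$ as $t\to\infty$ and, except at the times $t(n)$,
\begin{equation}\label{identity}
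 \dot y(t)=\lambda(t)\,[\,f(y(t))+e(t)\,].
\end{equation}
\end{lemma}

\begin{proof}
Each agent uses each $a(k)$ at most once, so
$\sum_n\ba(n)^2\le d\sum_ka(k)^2<\infty$. Some agent is active infinitely often and
uses every $a(k)$ with $k\ge1$, so $t(n)\to\infty$.

The matrix $D_n$ is bounded and $\mathcal F_n$-measurable, and
\[
 \sum_nE\big[\norm{D_nM_{n+1}}^2\mid\mathcal F_n\big]
 \le dK\big(1+\sup_m\norm{x_m}^2\big)\sum_n\ba(n)^2<\infty\quad\text{a.s.}
\]
Hence $\sum_nD_nM_{n+1}$ converges a.s., and its tails
$\zeta_n:=\sum_{m\ge n}D_mM_{m+1}$ tend to zero. By \eqref{SA}, the points
$y_n:=x_n+\zeta_n$ satisfy $y_{n+1}=y_n+D_nv_n$. For $t\in I_n$ define
\[
 y(t):=y_n+(t-t(n))\,\lambda_nv_n,\qquad e(t):=v_n-f(y(t)).
\]
Then $y$ is continuous and \eqref{identity} holds. By $(A1)$ and $(A4)$,
$C:=\sup_n\norm{v_n}$ is finite. So $y$ is $C$-Lipschitz, and on $I_n$ we have
$\norm{y(t)-x_n}\le\norm{\zeta_n}+C\,\ba(n)\to0$. It follows that $y$ and $e$ are
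bounded.
\end{proof}

From now on $y$, $e$, $\zeta_n$ and $C$ are those of this proof.

\subsection{Accounting for delays}

\begin{lemma}\label{lem_delay}
If $(A2)(v)$ and $(D)$ also hold, then $\limsup_{t\to\infty}\norm{e(t)}\le\epsilon$ a.s.
\end{lemma}

\begin{proof}
Fix $i,j$ and write $n':=n-\tau_{ji}(n)$. We claim that
\begin{equation}\label{lag}
 t(n)-t(n')\to0\quad\text{a.s.}
\end{equation}
For bounded delays this follows from $\ba(n)\to0$. In the other case of $(D)$ we have
$\ba(m)=o(m^{-\eta})$ a.s., and $\eta\le1$ because $\sum_na(n)=\infty$. Moreover,
\[
 \sum_{n\ge1}P\big(\tau_{ji}(n)>n^\eta/2\big)
 \le\sum_{n\ge1}P\big((2\overline\tau)^{1/\eta}>n\big)
 \le E\big[(2\overline\tau)^{1/\eta}\big]<\infty .
\]
By Borel--Cantelli, $\tau_{ji}(n)\le n^\eta/2\le n/2$ for large $n$. Then
$t(n)-t(n')\le n^\eta\sup_{m\ge n/2}\ba(m)\to0$, which proves \eqref{lag}.

Since $t(n)\to\infty$, \eqref{lag} forces $n'\to\infty$. Therefore
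\[
 \norm{x_n-x_{n'}}\le C\,(t(n)-t(n'))+\norm{\zeta_n}+\norm{\zeta_{n'}}\to0 .
\]
Thus $x_n^{(i)}-x_n\to0$ for every $i$. Consequently
$e_i(t)-\epsilon_n(i)=f_i(x_n^{(i)})-f_i(y(t))$ tends to zero, uniformly in $t\in I_n$.
Now apply $(A1)$.
\end{proof}

\begin{theorem}\label{thm_main}
Under $(A1)$, $(A2)$, $(A4)$ and $(A5)$, the following hold almost surely.
\begin{itemize}
\item[(i)] There are numbers $\theta_n\in(0,1]$, bounded away from zero, with the
following property. Let $u(n):=\sum_{m<n}\ba(m)/\theta_m$, and let
$\Lambda:=\theta_n\lambda_n$ on $[u(n),u(n+1))$. Then \eqref{DI} has a solution $w$ with
\[
 \sup_{u(n)\le u<u(n+1)}\norm{w(u)-x_n}\to0 .
\]
In particular, $w$ and $\{x_n\}$ have the same limiting set. If $(D)$ holds, then
$\theta_n\to1$.
\item[(ii)] If $(D)$ holds, every sequence $s_k\to\infty$ has a subsequence along which
\[
 \bx(s_k+t)\to z(t),\qquad S(s_k+t)-S(s_k)\to\Sigma(t)=\int_0^t\Lambda(r)\,dr,
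\]
uniformly for $t$ in compact subsets of $[0,\infty)$. Here $\Lambda$, which depends on
the subsequence, is measurable and diagonal, with entries in $[0,1]$ and trace at least
$1$, and $z$ solves \eqref{DI} for this $\Lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\rho_n:=\sup_{t\in I_n}\norm{e(t)}$ and
$\theta_n:=\epsilon/\max(\epsilon,\rho_n)$. Since $e$ is bounded, $\inf_n\theta_n>0$.
Under $(D)$, Lemma~\ref{lem_delay} gives $\theta_n\to1$. Also $u(n)\ge t(n)\to\infty$.
Traverse the $n$-th edge of $y$ at $\theta_n$ times its original speed:
\[
 w(u):=y\big(t(n)+\theta_n(u-u(n))\big),\qquad u(n)\le u<u(n+1).
\]
The path $w$ is Lipschitz, and inside this interval \eqref{identity} gives
\[
 \norm{\dot w(u)-\Lambda(u)f(w(u))}\le\theta_n\rho_n\le\epsilon .
\]
So $w$ solves \eqref{DI}. The supremum in the statement equals
$\sup_{t\in I_n}\norm{y(t)-x_n}$, which tends to zero by Lemma~\ref{lem_path}.

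(ii) Integrating \eqref{identity} over $[t,t+h]$ gives
\begin{equation}\label{increment}
 \norm{y(t+h)-y(t)-[S(t+h)-S(t)]f(y(t))}\le h\Big(\sup_{r\ge t}\norm{e(r)}+LCh\Big).
\end{equation}
The paths $y(s_k+\cdot)$ and $S(s_k+\cdot)-S(s_k)$ are uniformly Lipschitz and bounded
at $0$. By Arzel\`a--Ascoli they converge locally uniformly, along a subsequence, to
Lipschitz paths $z$ and $\Sigma$. By Lemma~\ref{lem_path}, $\bx(s_k+\cdot)$ also
converges to $z$. Apply \eqref{increment} at time $s_k+t$ and use
Lemma~\ref{lem_delay} to get
\[
 \norm{z(t+h)-z(t)-[\Sigma(t+h)-\Sigma(t)]f(z(t))}\le h(\epsilon+LCh).
\]
At almost every $t$, both $z$ and $\Sigma$ are differentiable. Dividing by $h$ and
letting $h\downarrow0$ there, we obtain
$\norm{\dot z(t)-\dot\Sigma(t)f(z(t))}\le\epsilon$. Take $\Lambda:=\dot\Sigma$ where the
derivative exists, and $\Lambda:=\mu^*$ elsewhere. The diagonal matrices with entries in
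$[0,1]$ and trace at least $1$ form a closed convex set containing every $\lambda_n$.
This set therefore contains the difference quotients of $S$, those of $\Sigma$, and
the values of $\Lambda$.
\end{proof}

\begin{remark}
Part (i) gives \cite[Theorem 1]{RBQ} with no added hypothesis. The limiting set of the
DI has to be understood as that of one solution, as the case $f=0$ shows. Equality of
limiting sets for an unspecified $\Lambda$ says little, since any polygon traversed
slowly enough solves \eqref{DI} with $\Lambda=0$. The substance lies in $\theta_n\to1$,
which says that the clock and the matrices are asymptotically those of the algorithm,
and in part (ii). Locally uniform convergence implies Skorohod convergence, so (ii)
contains \cite[Lemma 2]{RBQ}. Under $(D)$ it also contains the extension to delays in
\cite[Section 4.2]{RBQ}. Without $(D)$ that extension is false; see
Proposition~\ref{prop_example}.
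\end{remark}

\subsection{Balanced step-sizes}

Let $m_T(n):=\max\{m\ge n:t(m)-t(n)\le T\}$. To pass from \eqref{DI} to \eqref{ADI} we
use the following conditions from \cite{RBQ}.
\begin{itemize}
\item[{\bf (S1)}] (ii) {\it For every $b\in(0,1]$,
$\ \sum_{k\le bn}a(k)\big/\sum_{k\le n}a(k)\to1$.}
\item[{\bf (S2)}] (i) {\it $\liminf_n\nu(n,i)/(n+1)>0$ a.s.\ for every $i$.}\\
(ii) {\it For every $T>0$ and all $i,j$, the ratio $R_i(n)/R_j(n)$ converges a.s., where
$R_i(n):=\sum_{k=\nu(n,i)}^{\nu(m_T(n),i)}a(k)$.}
\end{itemize}

\begin{lemma}\label{lem_balance}
Add $(S1)$ and $(S2)$ to the assumptions of Theorem~\ref{thm_main}. Almost surely, every
limit $\Sigma$ in Theorem~\ref{thm_main}(ii) has equal diagonal entries.
\end{lemma}

\begin{proof}
We have $S_i(t(n+1))=\sum_{k=1}^{\nu(n,i)}a(k)$. By $(S2)(i)$ and $(S1)$, this is
asymptotic to the divergent sum $\sum_{k\le n+1}a(k)$, for each $i$. Hence
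$S_i(t)/S_j(t)\to1$. Since $\sum_iS_i(t)\ge t$, it follows that
$\liminf_tS_j(t)/t\ge1/d$.

Fix $i,j$ and a rational $T>0$, and let $c$ be the limit in $(S2)(ii)$. Uniformly in
$t\in I_n$,
\begin{align*}
 R_i(n)&=a(\nu(n,i))+S_i\big(t(m_T(n)+1)\big)-S_i\big(t(n+1)\big)\\
       &=S_i(t+T)-S_i(t)+o(1),
\end{align*}
and likewise for $j$. In particular $R_j(n)$ is bounded, so $R_i(n)-cR_j(n)\to0$. Thus
$g:=S_i-cS_j$ satisfies $g(t+T)-g(t)\to0$. Summing these increments gives $g(kT)=o(k)$,
and dividing by $S_j(kT)$ gives $1-c=0$. Therefore
$\Sigma_{ii}(T)-\Sigma_{jj}(T)=\lim_k[g(s_k+T)-g(s_k)]=0$. Continuity extends this to
all $T$.
\end{proof}

\section{Stability analysis}\label{sec_stab}

\subsection{The stability assumption}

In \cite{RBQ}, a Lyapunov condition $(S4)$, or its variant $(S4a)$, is used to construct
a bounded set $\mathcal C$ and a projected version $\{\hat x_n\}$ of \eqref{SA} with
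values in $\mathcal C$. The two sequences are then assumed to be comparable:
\begin{itemize}
\item[{\bf (S5)}] {\it Almost surely, $\sup_{n\ge N}\norm{x_n-\hat x_n}<\infty$ for some $N$.}
\end{itemize}
We need nothing about $\{\hat x_n\}$ except that it lies in a bounded set. The notation
used for $(S5)$ in \cite{RBQ} is discussed in Section~\ref{sec_S5}.

\subsection{The stability theorem}

\begin{theorem}\label{thm_stab}
Assume $(A1)$, $(A2)$, $(A5)$, $(S1)$, $(S2)$ and $(S5)$. Almost surely, $\{x_n\}$ is
bounded and converges to its limiting set $\mathcal L$, which is compact, connected,
invariant and internally chain transitive for \eqref{ADI}.
\end{theorem}

\begin{proof}
By $(S5)$ and $\norm{x_n}\le\norm{x_n-\hat x_n}+\sup_{x\in\mathcal C}\norm{x}$, assumption
$(A4)$ holds. Also $(S2)$ implies $(D)$, so all of Section~\ref{sec_conv} applies. The
set $\mathcal L=\bigcap_s\overline{y([s,\infty))}$ is a decreasing intersection of
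nonempty compact connected sets. It is therefore nonempty, compact and connected.

Call any $z$ arising in Theorem~\ref{thm_main}(ii) a \emph{limit path}. Its values lie in
$\mathcal L$. By Lemma~\ref{lem_balance}, the accompanying $\Sigma$ equals $\phi\mu^*$,
where $\phi:=\operatorname{tr}\Sigma$ satisfies $1\le\dot\phi\le d$ almost everywhere.
Thus $\phi$ is a bi-Lipschitz bijection of $[0,\infty)$, and
\[
 \norm{\dot z/\dot\phi-\mu^*f(z)}\le\epsilon/\dot\phi\le\epsilon
 \quad\text{almost everywhere.}
\]
So $z\circ\phi^{-1}$ is a solution of \eqref{ADI} in $\mathcal L$. It starts at $z(0)$
and reaches $z(r)$ at time $\phi(r)\ge r$.

Given $p\in\mathcal L$, choose $s_k\to\infty$ with $\bx(s_k)\to p$. Along a subsequence,
$\bx(s_k+\cdot)$ converges to a limit path $z_0$ with $z_0(0)=p$. This proves invariance.

Now also fix $q\in\mathcal L$ and $\delta,T>0$. There is an $s^*$ such that, for each
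$s\ge s^*$, some limit path is at distance less than $\delta/2$ from $\bx(s+\cdot)$ on
$[0,2T]$. Otherwise a sequence of exceptions would contradict
Theorem~\ref{thm_main}(ii). Choose $r_0\ge s^*$ among the $s_k$ so that $z_0$ is such a
path for $s=r_0$. Choose $r>r_0+T$ with $\norm{\bx(r)-q}<\delta/2$. Divide $[r_0,r]$ at
points $r_0<r_1<\cdots<r_l=r$ into intervals with lengths in $(T,2T]$. For $0<m<l$, let
$z_m$ be a limit path approximating $\bx(r_m+\cdot)$ as above.

Put $p_m:=z_m(0)$ for $m<l$, and $p_l:=q$. Both $z_m(r_{m+1}-r_m)$ and $p_{m+1}$ are at
distance less than $\delta/2$ from $\bx(r_{m+1})$. Hence the paths $z_m$, each with its
own change of time $\phi$, form the required chain from $p$ to $q$.
\end{proof}

This proves \cite[Theorem 3]{RBQ}. It also proves \cite[Theorem 2]{RBQ}, where the
martingale differences are bounded and so satisfy $(A5)$.

\begin{remark}
Inequality \eqref{increment} also holds for the $i$-th coordinate alone, with the leading
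factor $h$ replaced by $S_i(t+h)-S_i(t)$ and $\norm{e}$ by $|e_i|$. Limit paths
therefore satisfy $|\dot z_i-\Lambda_{ii}f_i(z)|\le\epsilon\Lambda_{ii}$. The same proof
then gives Theorem~\ref{thm_stab} for the smaller inclusion
$\dot x\in\mu^*\big(f(x)+[-\epsilon,\epsilon]^d\big)$. For this it is enough that
$\limsup_n|\epsilon_n(i)|\le\epsilon$ for each agent separately.
\end{remark}

\section{On assumptions $(D)$ and $(S5)$}\label{sec_disc}

Nothing in this section is used in the proofs above.

\subsection{Condition $(D)$ cannot be dropped}

The remaining hypotheses of \cite[Theorem 1]{RBQ} are $(A2)(ii)$--$(iv)$ and $(A3)$. The
former hold whenever $a(n)\le1$ is nonincreasing and of exact order $1/n$. The latter
asks that the delays be $o(n)$ a.s. They cannot replace $(D)$, because an agent that is
rarely active may move a long way during a delay that is short compared with $n$.

\begin{proposition}\label{prop_example}
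There is an instance of \eqref{SA} that satisfies all hypotheses of
\cite[Theorem 1]{RBQ}, and in which every agent is active infinitely often, such that
some limit of shifts of $\bx$ solves \eqref{DI} for no nonnegative diagonal $\Lambda$.
\end{proposition}

\begin{proof}
Take $d=3$, $\epsilon=1$, $\mathcal Af(x)=f(x)=(-2x(2),-2x(1),0)$, $M_n=0$ and
$x_0=(1,1,0)$. Let $a(0)=1$, and $a(m)=2^{-k}$ for $2^k\le m<2^{k+1}$. Let
$G_0,G_1,\ldots$ be independent, with $G_k$ uniform on $\{1,\ldots,16^k\}$. Round
$k=0,1,\ldots$ consists of $G_k$ steps with $Y_n=\{3\}$, followed by a \emph{burst} of
$2^k$ steps with $Y_n=\{1,2\}$. During a burst, agents $1$ and $2$ see each other's
values from the start of that burst. All other delays are zero.

Given $G_0,\ldots,G_{k-1}$, a fixed $n$ falls in burst $k$ for at most $2^k$ values of
$G_k$. Hence $P(\tau_{ji}(n)\ge r)\le\sum_{k:\,2^k>r}8^{-k}\le2r^{-3}$ for $r\ge1$. So
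$(A2)(v)$ holds with $\eta=1/2$, and $(A3)$ follows from Borel--Cantelli.

Every step of burst $k$ has size $2^{-k}$. A burst therefore lasts one unit of time, and
moves the iterate from $(b,b,0)$ to $(-b,-b,0)$ in equal steps. In particular $(A4)$
holds. The shifts of $\bx$ to the starts of the even bursts converge uniformly on
$[0,1]$ to $z(t)=(1-2t,1-2t,0)$. For $1/2<t<1$ we have $f_1(z(t))>0$, so \eqref{DI}
would require $\dot z_1\ge-1$. But $\dot z_1=-2$.
\end{proof}

\subsection{The meaning of $(S5)$}\label{sec_S5}

Our $(S5)$ is the condition that is checked in \cite[Sections 6.1 and 7]{RBQ}, and it is
the one assumed in \cite{RB}. The display in \cite[Section 5.1]{RBQ} has $\tilde x_n$ in
place of $\hat x_n$, and the formula given there for $\tilde x_n$ equals $x_{n+1}$. This
must be a misprint, since bounded increments do not give stability. For example, let
$d=1$ and $f(x)=\min(1,|x-1|-1)$, for which $x^2$ is a Lyapunov function on $(-1,1)$ as
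in $(S4)$. With no noise or error and $x_0=3$, the increments are bounded and
$x_n\to\infty$.

In \cite[Section 5.2]{RBQ}, the tilde denotes the projected scheme just before
projection: $\tilde x_{n+1}=\hat x_n+D_n[\hat v_n+M_{n+1}]$, with bounded drift terms
$\hat v_n$. Theorem~\ref{thm_stab} holds under this reading of $(S5)$ too. Indeed, it gives
$\norm{x_{n+1}}\le C'+\norm{D_nM_{n+1}}$ for an a.s.\ finite $C'$. With
$X_n:=1+\max_{m\le n}\norm{x_m}$, assumption $(A5)$ yields
\[
 E\sum_n\norm{D_nM_{n+1}}^2/X_n^2\le dK\sum_ka(k)^2<\infty .
\]
So for large $n$ we have $\norm{x_{n+1}}\le C'+X_n/2$, and hence
$X_{n+1}\le\max(X_n,2+2C')$. This is $(A4)$, and the rest of the proof is unchanged.

\section{Summary and conclusions}\label{sec_end}

The noise in \eqref{SA} has a convergent sum, so a vanishing correction of the iterates
removes it. What remains is a polygon satisfying \eqref{identity}. A change of speed
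makes this polygon a solution of \eqref{DI}, which proves the main theorem of
\cite{RBQ}. Under $(D)$ the change of speed is asymptotically negligible, and limits of
shifted trajectories are identified by differentiating \eqref{increment}. Conditions
$(S1)$ and $(S2)$ make the agents' limiting clocks equal, which leads to \eqref{ADI}.
Stability is immediate from $(S5)$; in an application, the work lies in verifying that
assumption.

\end{document}
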